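# Path Coding Penalties in Graphs with Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Path coding penalties favor sparse models whose features lie on a few paths of a graph. Mairal and Yu proved that these penalties and their proximal operators can be computed in polynomial time when the graph is directed and acyclic, and they left the treatment of cycles open. We remove the acyclicity assumption for the convex penalty in two ways. First, the penalty, its dual norm and its proximal operator can be computed exactly, in strongly polynomial time, when each strongly connected component either has bounded directed treewidth or is drawn on a surface of bounded genus with a bounded number of directed faces. Second, on every graph, all three problems can be solved within a factor $1+\varepsilon$ in nearly linear time, for fixed $\varepsilon$ and fixed connectivity parameter $\gamma$. The factor $2^{O(\gamma/\varepsilon)}$ in this running time is optimal under the exponential time hypothesis. The non-convex penalty behaves differently: it is NP-hard as soon as one arc is added to an acyclic graph. For bounded directed treewidth, its best polynomial-time approximation ratio is $(1+o(1))\ln d$ on supports of size $d$, unless P = NP.

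**Keywords:** graph sparsity, proximal operators, network flows, graphs on surfaces, approximation schemes

## 1. Introduction

In many estimation problems, the $p$ features are the vertices of a known graph $G=(V,E)$, and the relevant ones are expected to form a few connected groups. This knowledge is usually exploited by solving
$$\min_{w\in\mathbb R^p}\ L(w)+\lambda\Omega(w),$$
where $L$ is a smooth convex loss and the penalty $\Omega$ depends on $G$. First-order methods apply when the proximal operator of $\Omega$ can be computed, and optimality is certified with the dual norm.

Huang et al. (2011) and Jacob et al. (2009) introduced penalties, non-convex and convex respectively, that charge for covering $w$ by groups from a given family. Mairal and Yu (2013) took as groups all the paths of $G$. Their main result is that on a directed acyclic graph (DAG), both penalties and both proximal operators reduce to minimum cost flows, and the dual norm reduces to shortest paths. The reduction fails on other graphs, because flow can cover features by running around a cycle without paying to start a path. Gene networks do have cycles, and Mairal and Yu had to orient theirs at random and delete arcs. Their conclusion asks for a better treatment. We therefore study the question: *how much of the tractability of path coding survives in the presence of cycles?*

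Later work improves the running times on DAGs. Quadratic cost flows can be solved in strongly polynomial time (Végh, 2016) and, to high accuracy, in almost linear time (Chen et al., 2022). Zhang et al. (2013) handle path coding by conditional gradient steps. On graphs with cycles, the methods we know of change the groups. Obozinski et al. (2011) list the paths of a fixed small length. Hegde et al. (2015) obtain constant-factor projections onto forests of undirected graphs, and Zhao and Xiao (2026) obtain constant factors for selecting walks, which may repeat vertices. None of them computes the path coding penalty itself.

Our results are summarized below, with $d$ the size of the support.

| Strong components of $G$ | Convex penalty, dual norm, proximal problem | Non-convex penalty, proximal problem |
|---|---|---|
| Single vertices (Mairal and Yu) | exact | exact |
| Bounded genus and number of directed faces | exact | ratio $1+\ln d$ |
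| Bounded directed treewidth | exact | ratio $1+\ln d$, asymptotically optimal |
| Arbitrary, with weights $\gamma+\lvert g\rvert$, $\gamma\ge1$ | ratio $1+\varepsilon$ in time $2^{O(\gamma/\varepsilon)}(p+\lvert E\rvert)\log^3p$ | ratio $O(\log 2\gamma)$ in time $2^{O(\gamma)}p^{O(1)}$ |

The main new ingredient concerns the second row. We show that on a surface, a bounded number of integers attached to a flow determine whether it contains a cycle. The paths then fall into polynomially many integral polytopes of cycle-free flows. This applies to graphs of unbounded directed treewidth, such as periodic grids.

The argument builds on face potentials for planar flows (Khuller et al., 1993), the enumeration of homology classes (Schrijver, 1994; Chambers et al., 2012), and curves carried by train tracks (Penner and Harer, 1992). The upper bounds in the third row use the dynamic program of Johnson et al. (2001), written as a linear program in the manner of Martin et al. (1990). We claim no novelty for that technique. The last row combines color coding (Alon et al., 1995) with an exponential potential of the kind used for covering problems (Plotkin et al., 1995).

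Section 2 gives definitions and the results we use. Section 3 states our results, and Section 4 concludes. All proofs are in Appendix A.

## 2. Preliminaries

### 2.1 Path Coding Penalties

Graphs are directed, without loops, and $p\ge2$. An undirected edge is a pair of opposite arcs. A *path* never repeats a vertex, a single vertex is a path, and $|g|$ is the number of vertices of the path $g$.

The graph $G'=(V',E')$ is obtained by adding a source $s$, a sink $t$, and the arcs $(s,v)$ and $(v,t)$ for all $v$ in $V$. Let $\chi^g\in\{0,1\}^{E'}$ indicate the arcs of $(s,g,t)$. Given rational arc costs $c$, the weight of $g$ is $\eta_g=c^\top\chi^g$, which we assume positive. The *default weights* $\eta_g=\gamma+|g|$ correspond to $c_{sv}=\gamma$ and unit costs elsewhere.

The non-convex penalty $\varphi(w)$ is the least total weight of a set of paths covering the support of $w$. The convex penalty and its dual norm are
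$$\psi(w)=\min_{x\ge0}\Big\{\sum_g\eta_gx_g\ \text{ s.t. }\sum_{g\ni j}x_g\ge|w_j|\ \ \forall j\Big\},\qquad \psi^*(\kappa)=\max_g\frac{\|\kappa_g\|_1}{\eta_g}.$$
The *proximal problem* of a penalty $\Omega$ at $u$ is to minimize $\frac12\|u-w\|_2^2+\Omega(w)$. For $\Omega=\psi$, its solution is denoted by $\mathrm{Prox}_\psi(u)$. A factor $\lambda$ in front of either penalty is absorbed by rescaling $u$.

### 2.2 Two Measures of Cyclicity

A cyclic order of the arcs around each vertex of a connected graph defines an *embedding* in a closed orientable surface, in which every face is a disk. A face is *directed* if its boundary is a directed closed walk.

A graph $H$ is *$k$-separable* if for every vertex set $T$ there is a set $Z$ of at most $k$ vertices such that each strong component of $H-Z$ contains at most $|T|/2$ vertices of $T$. Graphs of directed treewidth $k$ are $(k+1)$-separable, and $k$-separable graphs have directed treewidth $O(k)$ (Reed, 1999; Johnson et al., 2001). We work with separability only.

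The first measure can be small when the second is large. The periodic $n\times n$ grid, with arcs pointing right and down, has genus one and no directed face. It is not $k$-separable for $k<n/2$, because its intact rows and columns stay in one strong component.

### 2.3 Optimization Tools

We use the following results.

- **(T1)** A linear or separable convex quadratic function can be minimized exactly over $\{x\ge0: Ax=b\}$, for an integer matrix $A$, with a number of arithmetic operations polynomial in the encoding length of $A$ alone. Intermediate numbers have polynomial length (Tardos, 1986; Cui et al., 2026, Theorem 1.1).
- **(T2)** A ratio of linear functions with positive denominator and positive maximum can be maximized over $\mathcal X\subseteq\{0,1\}^m$ with $m^{O(1)}$ linear optimizations over $\mathcal X$ (Radzik, 1992).
- **(T3)** For weighted set cover with sets of size at most $d$, repeatedly choosing the set of least weight per newly covered element gives the ratio $1+\ln d$ (Chvátal, 1979).
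- **(T4)** In time $2^{O(\ell)}p\log p$, one can construct $2^{O(\ell)}\log p$ colorings $V\to\{1,\dots,\ell\}$ such that every set of at most $\ell$ vertices gets distinct colors in one of them (Naor et al., 1995).

## 3. Sparse Estimation in Graphs with Cycles

### 3.1 Flow Definitions without Acyclicity

Let $\mathcal K(G)$ be the cone generated by the vectors $\chi^g$. On a DAG it is the cone of all flows on $G'$, but in general it is smaller. A *formulation of size $N$* of a cone writes it as $\{f\ge0:\exists z\ge0,\ Af+Bz=0\}$, with integer matrices of total encoding length $N$.

**Lemma 1 (From Formulations to Algorithms).** *Given a formulation of size $N$ of $\mathcal K(G)$, one can compute $\psi$, $\psi^*$ and $\mathrm{Prox}_\psi$ exactly with $N^{O(1)}$ arithmetic operations. Within the same bound, $\varphi$ and its proximal problem can be approximated within $1+\ln d$, where $d$ is the largest number of support vertices of the input on one path. The same holds when the groups are restricted to a family of paths containing all single vertices, given a formulation of the cone it generates.*

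**Lemma 2 (Reduction to Strong Components).** *From formulations of $\mathcal K(H)$ for all strong components $H$ of $G$, one can construct a formulation of $\mathcal K(G)$ in polynomial time.*

### 3.2 Computing the Convex Penalty Exactly

Let $k\ge1$ be an integer.

**Proposition 3 (Paths on Surfaces).** *Let $H$ be a strongly connected graph with at most $p$ vertices, given with an embedding of genus at most $k$ that has at most $k$ directed faces. A formulation of $\mathcal K(H)$ can be constructed in time $p^{O(k)}$.*

**Lemma 4 (Paths in Separable Graphs).** *The same conclusion holds if $H$ is strongly connected and $k$-separable.*

Together with Lemmas 1 and 2, these statements give our first main result.

**Proposition 5 (Computing $\psi$, $\psi^*$ and $\mathrm{Prox}_\psi$).** *Suppose that each strong component of $G$ is $k$-separable, or is given with an embedding of genus at most $k$ that has at most $k$ directed faces. For all arc costs with positive path weights, $\psi$, $\psi^*$ and $\mathrm{Prox}_\psi$ can be computed exactly with $p^{O(k)}$ arithmetic operations. This is strongly polynomial for fixed $k$.*

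DAGs satisfy the hypothesis with $k=1$. Arcs between components are unrestricted, so $G$ itself may have large genus.

The bound on directed faces cannot be dropped. With default weights and $\gamma>0$, we have $\psi(\mathbf 1)=\gamma+p$ if and only if $G$ has a Hamiltonian path, which is NP-complete to decide for planar graphs (Garey and Johnson, 1979).

### 3.3 Computing the Convex Penalty on Arbitrary Graphs

For $\gamma\ge1$, call the costs *$\gamma$-bounded* if the arcs leaving $s$ have nonnegative cost, all other arcs have cost at least one, and $c_{ut}+c_{sv}\le\gamma+1$ for all $u,v$ in $V$. Default weights with parameter at most $\gamma$ have this property. After rescaling, so do all positive costs, for some $\gamma$.

**Proposition 6 (Approximation in Nearly Linear Time).** *Let $G$ be any graph with $\gamma$-bounded costs, and let $0<\varepsilon\le1$. With*
$$2^{O(\gamma/\varepsilon)}\,|E'|\log^3p$$
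*real arithmetic operations, exponentials and logarithms, a deterministic algorithm computes $\psi(u)$ and $\psi^*(u)$ within a factor $1+\varepsilon$. It also computes a vector $\hat w$ whose proximal objective is within a factor $1+\varepsilon$ of the optimum. In particular, $\|\hat w-\mathrm{Prox}_\psi(u)\|_2^2\le\varepsilon\|u\|_2^2$.*

To describe the method, set $\ell=\lceil\gamma/\varepsilon\rceil$ and $R=\gamma+1$. Call a path *short* if it has at most $\ell$ vertices. For a short path $g$, let $m_g\ge1$ count the colorings in (T4) that give its vertices distinct colors. Write $M=\sum_gm_g$ and $\kappa(g)=\sum_{j\in g}\kappa_j$. Take $\beta=0$ to evaluate the norm, or $\beta=1$ to solve the proximal problem, and define
$$h(\kappa)=|u|^\top\kappa-\frac\beta2\|\kappa\|_2^2,\qquad h_0=\max_{[0,1]^p}h,\qquad\rho=\frac1\varepsilon\ln\frac{2RM}\varepsilon,$$
$$\Phi(\kappa)=\frac{\varepsilon h_0}M\sum_{g\text{ short}}m_g\,e^{\rho(\kappa(g)-\eta_g)},\qquad\theta=\frac{\varepsilon}{4R^3\rho^2\ell^2}.$$
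The gradient of $\Phi$ is computed without listing the paths.

**Algorithm 1** (input $u\ne0$).

1. Set $\kappa\leftarrow0$.
2. Compute $\sigma=\nabla\Phi(\kappa)$. Find, coordinate by coordinate, a maximizer $v$ of $h(v)-\sigma^\top v$ over $[0,R]^p$.
3. Set $\Delta=h(v)-h(\kappa)-\sigma^\top(v-\kappa)$.
4. If $\Delta>\varepsilon h_0$, set $\kappa\leftarrow\kappa+\theta(v-\kappa)$ and go to step 2.
5. Return the value $h(\kappa)+2\varepsilon h_0$ and the vector $\hat w_j=\mathrm{sign}(u_j)(|u_j|-\beta v_j)$.

The exponent $\gamma/\varepsilon$ cannot be improved in either variable.

**Proposition 7 (Optimality of the Exponent).** *Assume the exponential time hypothesis, and consider default weights. No algorithm approximates $\psi$, or $\psi^*$, within a constant factor in time $2^{o(\gamma)}p^{O(1)}$. For $\gamma=1$, no algorithm approximates $\psi^*$ within $1+\varepsilon$ in time $2^{o(1/\varepsilon)}p^{O(1)}$.*

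### 3.4 Computing the Non-Convex Penalty

For $\varphi$, the acyclicity assumption of Mairal and Yu is sharp.

**Proposition 8 (One Additional Arc).** *With default weights and $\gamma$ part of the input, computing $\varphi$ and solving its proximal problem are NP-hard on graphs obtained by adding one arc to a DAG.*

We thus turn to approximation algorithms, which return a cover by paths along with their solution.

**Proposition 9 (Approximating $\varphi$).** *The following statements hold for $\varphi$ and for its proximal problem, on inputs with $d\ge1$ non-zero entries.*

1. *Under the hypothesis of Proposition 5, the ratio $1+\ln d$ is achievable with $p^{O(k)}$ operations.*
2. *On every graph with $\gamma$-bounded costs, the ratio $(1+\varepsilon)(1+\ln\lceil\gamma/\varepsilon\rceil)$ is achievable with $2^{O(\gamma/\varepsilon)}p^{O(1)}$ operations.*
3. *Let $0<\delta<1$. Unless P = NP, no polynomial-time algorithm achieves the ratio $(1-\delta)\ln d$ for all large $d$. This holds even for default weights, with $\gamma$ part of the input, and $3$-separable strong components.*

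## 4. Conclusion

The two path coding penalties are equally tractable on DAGs, but cycles separate them. The convex penalty can be computed exactly on large classes of cyclic graphs and to any fixed accuracy on all graphs. The non-convex penalty becomes hard after one arc is added.

Our results concern worst-case complexity, and we have not tested the algorithms on data. The exponents in Proposition 5 are large, and a direct combinatorial algorithm for periodic grids would be useful. We also do not know whether the ratio $\ln d$ is optimal for the embedded graphs of Proposition 3.

## Appendix A. Proofs of the Propositions

### A.1 Proofs of Lemmas 1 and 2

**Lemma 1.** Let $s_j(f)$ be the flow entering $j$. If $f=\sum_gx_g\chi^g$, then $c^\top f=\sum_g\eta_gx_g$ and $s_j(f)=\sum_{g\ni j}x_g$. Hence, as in the acyclic case,
$$\psi(w)=\min_{f\in\mathcal K(G)}\{c^\top f\ \text{ s.t. }s_j(f)\ge|w_j|\ \ \forall j\}.$$
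Likewise, $\mathrm{Prox}_\psi(u)_j=\mathrm{sign}(u_j)y_j$, where $(f,y)$ minimizes $c^\top f+\frac12\sum_j(|u_j|-y_j)^2$ subject to $f\in\mathcal K(G)$ and $0\le y_j\le s_j(f)$. After adding slack variables, (T1) solves both problems.

The slice $\sum_vf_{sv}=1$ of $\mathcal K(G)$ is the convex hull of the $\chi^g$, so (T1) optimizes any linear function over paths. To extract an optimal path, set the arc variables to zero one at a time whenever this leaves the optimum unchanged. By (T2), we obtain $\psi^*(\kappa)$ and a path attaining it.

When $\kappa$ indicates the uncovered support vertices, that path is the greedy choice in (T3). This approximates $\varphi$. The proximal problem of $\varphi$ is the same covering problem on the support of $u$, with additional sets $\{j\}$ of weight $u_j^2/2$ that represent the choice $w_j=0$. Nothing changes for a restricted family of paths. ∎

**Lemma 2.** For $f\in\mathbb R_+^{E'}$ and a strong component $H$, define a vector $f^H$ on the arcs of $H'$. It agrees with $f$ inside $H$. Its entry on $(s,v)$ is the total flow entering $v$ from outside $H$, and its entry on $(v,t)$ is the total flow leaving $H$ from $v$. We claim that $f\in\mathcal K(G)$ if and only if $f^H\in\mathcal K(H)$ for all $H$.

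A path meets each component in at most one subpath, which gives one direction. Conversely, write each $f^H$ as a nonnegative combination of paths. Split every vertex $v$ into $v^-$ and $v^+$. Represent each path from $a$ to $b$ in these combinations by an arc $(a^-,b^+)$ carrying its coefficient. Represent each arc $(u,v)$ of $E'$ outside the components by $(u^+,v^-)$, carrying $f_{uv}$.

This is a flow in an acyclic network, so it decomposes into source-to-sink paths. Each of them visits every component at most once, and therefore expands into a path of $G'$. ∎

### A.2 Proof of Proposition 3

Assume that $H$ has at least two vertices, and let $\nu\le k$ be the genus.

**Step 1: few vertices and faces are irregular.** A *corner* is the angle between consecutive arcs at a vertex. It is *mixed* if one arc enters the vertex and the other leaves it, and *pure* otherwise. Every vertex has a positive even number of mixed corners. Every face has an even number of pure corners, which is zero exactly when the face is directed.

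Call a vertex *regular* if it has two mixed corners, so that its incoming arcs are consecutive. Call a face *regular* if it has two pure corners.

Let $n_0,n_1,n_2$ count the vertices, arcs and faces. Let $r$ count the irregular vertices and the irregular faces that are not directed. Counting corners gives $2n_1\ge2n_0+2n_2-2k+2r$. Euler's formula then yields $r\le k+2\nu-2$. There are thus at most $4k$ irregular vertices and faces.

**Step 2: potentials.** The dual graph $H^*$ has, for each arc $e$ of $H$, an arc from the face on the right of $e$ to the face on its left. A function $\pi$ on the faces defines the circulation
$$(\partial\pi)_e=\pi(\text{left face of }e)-\pi(\text{right face of }e).$$
For a vector $f$ on the arcs and a dual walk $Q$, let $f(Q)$ be the sum of $f$ along $Q$, with a minus sign on arcs traversed backward.

Fix a rooted spanning tree of $H^*$ and a spanning tree of $H$ that uses none of the corresponding arcs, ignoring directions. Exactly $2\nu$ arcs belong to neither tree. They close cycles $Q_1,\dots,Q_{2\nu}$ with the dual tree. Let $\pi_f(F)$ be the value of $f$ along the tree path from the root to the face $F$.

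If $f$ and $f'$ are unit flows from $a$ to $b$ with $f(Q_i)=f'(Q_i)$ for all $i$, then
$$f'-f=\partial(\pi_{f'}-\pi_f).\tag{1}$$
Indeed, the difference of the two sides is a circulation supported on the spanning tree of $H$, and so it is zero.

Fix a path $g$ from $a$ to $b\ne a$, with arc indicator $f^g$. Its *class* is the set of nonnegative unit flows from $a$ to $b$ with $f(Q_i)=f^g(Q_i)$ for all $i$.

**Step 3: null cycles.** By (1), all flows in the class take the same value on each dual cycle. Call a directed cycle of $H^*$, possibly a loop, *null* if this value is zero. Every flow in the class vanishes on the arcs of a null cycle. The null cycles are therefore the directed dual cycles among the zero arcs of any one such flow.

Choose a maximal family $\mathcal C$ of vertex-disjoint null cycles, by a greedy rule depending only on the class. They are disjoint simple closed curves, which cut the surface into *pieces*. Let $S_0$ be the piece containing $a$. The path $g$ lies in $S_0$.

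At most $2\nu$ curves of $\mathcal C$ border $S_0$. To see this, form the connected multigraph whose vertices are the pieces and whose edges are the curves. It has no bridge, because a separating directed dual cycle is crossed by $H$ in one direction only, contradicting strong connectivity. The curves outside a spanning tree of this multigraph do not jointly separate the surface, so there are at most $\nu$ of them. Every edge thus lies on one of at most $\nu$ fundamental cycles, and each of these has at most two edges at $S_0$.

**Step 4: an integral polytope.** Call $a$, $b$ and the irregular vertices *special*. By a fixed rule, *mark* the irregular faces, one face at each special vertex, and one face on each curve of $\mathcal C$ bordering $S_0$. There are $O(k)$ special vertices and marked faces. Let $P_g$ be the set of flows $f$ in the class of $g$ such that:

- (i) $f=f^g$ on arcs incident with special vertices, and $f=0$ on arcs not contained in $S_0$;
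- (ii) $\pi_f=\pi_{f^g}$ on marked faces;
- (iii) the flow entering each non-special vertex is at most one.

This is a polytope containing $f^g$. By (1), it is parametrized by $f=f^g+\partial\pi$, with $\pi$ zero at the root.

Every constraint places an integer bound on one coordinate of $\pi$, or on the difference of two coordinates. For (iii), this holds because the incoming arcs of a regular vertex are consecutive, so the sum of $\partial\pi$ over them telescopes. Such a system is totally unimodular. The vertices of $P_g$ are therefore integral.

**Step 5: sliding across a face.** Consider an integral flow $f$ in the class that agrees with $f^g$ at the special vertices. It need not satisfy (iii). Replace each arc $e$ by $f_e$ parallel strands.

At a non-special vertex the incoming strands are consecutive, so there is exactly one way to join them to the outgoing strands without crossings. At a special vertex, at most one strand enters and at most one leaves, and we join them if both exist. We obtain one curve from $a$ to $b$ and some number $N(f)$ of closed curves. In particular, $N(f^g)=0$.

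Let $F$ be a regular face with no special vertex on its boundary. Its boundary consists of two directed walks between its pure corners: a walk $B_r$ with $F$ on its right, and a walk $B_l$ with $F$ on its left. We claim that
$$f\ge1\text{ on }B_r\quad\Longrightarrow\quad N(f+\partial\mathbf 1_F)=N(f).\tag{2}$$

At each inner corner of $B_r$, the two strands next to the corner are joined to each other, since the corner is mixed and the joining has no crossings. The strands next to $F$ along $B_r$ thus form one segment of a curve. Slide this segment across the disk $F$, so that it runs next to $F$ along $B_l$.

The curves remain disjoint, their number is unchanged, and they now represent $f+\partial\mathbf 1_F$. Uniqueness of the crossing-free joining proves (2). The new flow is still in the class and still agrees with $f^g$ at the special vertices.

**Step 6: the integral points of $P_g$ are paths.** Let $f'\in P_g$ be integral, and put $\pi=\pi_{f'}-\pi_{f^g}$. Let $W$ consist of the irregular faces, all faces at special vertices, and all faces on the cycles of $\mathcal C$.

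We first check that $\pi$ vanishes on $W$. For the first two kinds of faces, this follows from (i) and (ii). For the third kind, $\pi$ is constant along each null cycle, so it vanishes on the curves bordering $S_0$. By (i), it is also constant on the faces meeting any given piece other than $S_0$. Since the multigraph of pieces is connected, $\pi$ vanishes on all of $\mathcal C$.

We now prove a more general statement by induction on $\|\pi\|_1$: *if two flows $f,f'$ as in Step 5 satisfy $f'-f=\partial\pi$, with $\pi$ integral and zero on $W$, then $N(f)=N(f')$.*

Suppose that $\pi\ne0$. Exchanging the two flows if necessary, assume that its maximum is positive. Let $U$ be the set of faces attaining the maximum, so that $U\cap W=\emptyset$. If a dual arc $e$ from $F\in U$ to $F'$ has $f_e=0$, then
$$0\le f'_e=\pi(F')-\pi(F),$$
and so $F'\in U$.

If every face of $U$ had such an outgoing arc, then $U$ would contain a null cycle. By maximality of $\mathcal C$, this cycle would contain a face of $W$, a contradiction. Hence some $F\in U$ has $f\ge1$ on all arcs with $F$ on their right. Since $F\notin W$, (2) applies. Replacing $f$ by $f+\partial\mathbf 1_F$ preserves $N(f)$ and decreases $\|\pi\|_1$ by one, which completes the induction.

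Thus $N(f')=N(f^g)=0$. By (i) and (iii), the single curve of $f'$ repeats no vertex. It is a path.

**Step 7: the formulation.** The polytope $P_g$ is determined by the vertices $a$ and $b$, the numbers $f^g(Q_i)$, the at most two arcs of $g$ at each special vertex, and the values of $\pi_{f^g}$ on marked faces. All these numbers are integers of absolute value less than $p$. There are therefore $p^{O(k)}$ candidates.

For each candidate with a nonempty class, write down the linear system. Keep it if it is feasible and a vertex found by linear programming is a path. By Steps 4 and 6, the systems kept are exactly the polytopes $P_g$. Each has only paths as vertices, and every path with at least two vertices belongs to one of them.

Multiply the right-hand sides of each system by its own variable $\mu\ge0$, and put flow $\mu$ on $(s,a)$ and $(b,t)$. As $P_g$ is bounded, this describes the cone generated by its paths. The sum of these cones and of the rays of single-vertex paths is $\mathcal K(H)$. ∎

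### A.3 Proof of Lemma 4

**A hierarchy.** Following Johnson et al. (2001), we recurse on pairs $(C,T)$, where $C$ is a strong component of $H-T$ and $|T|\le2k+2$. We start from $(V(H),\emptyset)$.

Find a separator for $T$ by exhaustive search, and add a vertex of $C$ to it. Call the result $Z$, so that $|Z|\le k+1$. Let $C_1,\dots,C_r$ be the strong components of $H[C\setminus Z]$ in topological order.

Let $B_i$ be the strong component of $H-Z$ containing $C_i$, and put $T_i=Z\cup(T\cap B_i)$. Then $|T_i|\le2k+2$. The strong component of $H-T_i$ containing $C_i$ lies in $B_i$, hence avoids $T\cup Z$, and hence equals $C_i$. We recurse on $(C_i,T_i)$.

Assemble $C$ by adding $C_1,\dots,C_r$ in turn, and then the vertices of $C\cap Z$ one at a time. Let $X$ be any of the resulting unions. A subpath that leaves $X$ and returns has an interior vertex in $T\cup Z$. Otherwise it would stay in $C$, with its interior in $C\setminus(X\cup Z)$, and would violate the topological order.

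We obtain a binary tree of vertex sets with singleton leaves. Each of these sets meets every path in at most $q=3k+4$ maximal subpaths.

**The linear system.** A *pattern* on $X$ is a set of at most $q$ disjoint ordered pairs of vertices of $X$, standing for the endpoints of these subpaths. A pair may have equal entries.

If $X$ has children $X_1$ and $X_2$, a *rule* consists of a pattern on each child and a set of arcs between the children. These arcs must link the pairs, from last vertex to first vertex, into at most $q$ disjoint chains without closing a cycle. The endpoints of the chains form the output pattern. There are $p^{O(k)}$ patterns and rules.

Give each pattern and each rule a nonnegative variable. Except at leaves, a pattern variable must equal the sum over the rules that produce it. Except at the root, it must equal the sum over the rules that use it. At the root, allow only patterns with one pair. The flow on an arc of $H$ is the sum over the rules containing it, and the flows on $(s,v)$ and $(v,t)$ are read from the root patterns.

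Each path gives a binary solution. Conversely, in a non-zero solution, choose a positive root pattern, then a positive rule producing it, and continue down through its two input patterns. Read upward, this selection assembles one path. Subtract the largest multiple of this binary solution that keeps all variables nonnegative, and induct on the support. The projection of the system is thus $\mathcal K(H)$. ∎

### A.4 Proof of Proposition 6

**Short paths.** For $\gamma$-bounded costs, $\eta_g\ge|g|$, and a single vertex has weight at most $R$. Cutting a path at an arc adds at most $\gamma$ to the total weight. Cutting after every $\ell$ vertices adds at most $\gamma|g|/\ell\le\varepsilon\eta_g$. Hence
$$\text{every path }g\text{ splits into short paths of total weight at most }(1+\varepsilon)\eta_g.\tag{3}$$

Build a DAG $D$ with vertices $(\omega,v,S)$, where $\omega$ is a coloring from (T4) and $S$ is a set of colors containing $\omega(v)$. Join $s$ to each $(\omega,v,\{\omega(v)\})$, and join every triple to $t$. For $(v,v')\in E$ and $\omega(v')\notin S$, join $(\omega,v,S)$ to $(\omega,v',S\cup\{\omega(v')\})$.

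This DAG has $2^{O(\ell)}|E'|\log p$ arcs. Its $(s,t)$-paths project onto the short paths of $G$, with $g$ occurring $m_g$ times. Since $e^{\rho(\kappa(g)-\eta_g)}$ is a product over vertices and arcs, forward and backward passes through $D$ compute $M$, $\Phi$ and $\nabla\Phi$ in time linear in its size.

**The dual norm.** By (3), the maximum of $\|u_g\|_1/\eta_g$ over short paths is within a factor $1+\varepsilon$ of $\psi^*(u)$. It lies between $\|u\|_\infty/R$ and $\|u\|_\infty$. Comparing it with a given number is a shortest path problem in $D$. Thus $O(\log(R/\varepsilon))$ bisection steps give $\psi^*(u)$ within $(1+\varepsilon)^2$.

**Lower bounds on the optimum.** Let $\mathrm{OPT}$ be $\psi(u)$ if $\beta=0$, and the optimal proximal value if $\beta=1$. Let
$$\mathcal B=\{\kappa\ge0:\kappa(g)\le\eta_g\text{ for all paths }g\}.$$
For $\kappa\in\mathcal B$ we have $\psi(w)\ge|w|^\top\kappa$. We also have $\frac12\|u-w\|_2^2\ge(|u|-|w|)^\top\kappa-\frac12\|\kappa\|_2^2$. In both cases, $h\le\mathrm{OPT}$ on $\mathcal B$.

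As $[0,1]^p\subseteq\mathcal B$, we get $0<h_0\le\mathrm{OPT}$. Concavity and $h(0)=0$ give $h(\kappa)\le\tau h(\kappa/\tau)$ for $\tau\ge1$. In particular, $h\le Rh_0$ on $[0,R]^p$.

**Convergence and complexity.** Let $\kappa^+$ be the iterate after $\kappa$. Each exponent in $\Phi$ changes by at most $\theta\rho\ell R\le1$. Using $e^z\le1+z+z^2$ for $|z|\le1$, and the concavity of $h$,
$$(\Phi-h)(\kappa^+)\le(\Phi-h)(\kappa)-\theta\Delta+(\theta\rho\ell R)^2\Phi(\kappa).$$
Initially $\Phi-h\le h_0$. While this holds, $\Phi\le2Rh_0$, so the last term is at most $\theta\varepsilon h_0/2$. Each update then decreases $\Phi-h$ by at least $\theta\varepsilon h_0/2$, and the bound persists.

Since $\Phi-h\ge-Rh_0$, there are at most $4R/(\theta\varepsilon)$ updates. We have $R\le2\ell$, $1/\varepsilon\le\ell$ and $\ln M=O(\ell\log p)$, so this number is $O(\ell^{O(1)}\log^2p)$. Multiplying by the size of $D$ gives the stated running time.

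**Correctness.** At termination, $\Phi(\kappa)\le2Rh_0$. By the choice of $\rho$, this implies $\kappa(g)\le\eta_g+\varepsilon\le(1+\varepsilon)\eta_g$ for all short $g$. By (3), $\kappa/(1+\varepsilon)^2\in\mathcal B$, and therefore $h(\kappa)\le(1+\varepsilon)^2\mathrm{OPT}$.

For short $g$, put
$$x_g=\frac{\varepsilon h_0\rho}{M}\,m_g\,e^{\rho(\kappa(g)-\eta_g)}.$$
Then $\sigma_j=\sum_{g\ni j}x_g$. The inequality $ze^{-z}\le1$ gives
$$\eta^\top x-\sigma^\top\kappa=\sum_gx_g(\eta_g-\kappa(g))\le\varepsilon h_0.$$

Since $\sigma\ge0$, we have $\beta v_j\le|u_j|$. The deficit $r_j=|\hat w_j|-\sigma_j$ is thus the $j$-th partial derivative of $h(v)-\sigma^\top v$ at its maximizer. If $r_j>0$ then $v_j=R$, and if $r_j<0$ then $v_j=0$. Covering the positive deficits by single vertices therefore costs at most $v^\top r$. Consequently,
$$\begin{aligned}
\mathrm{OPT}\le\tfrac12\|u-\hat w\|_2^2+\psi(\hat w)&\le\tfrac\beta2\|v\|_2^2+\eta^\top x+v^\top r\\
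&=h(\kappa)+\Delta+\eta^\top x-\sigma^\top\kappa\\
&\le h(\kappa)+2\varepsilon h_0\ \le\ (1+5\varepsilon)\mathrm{OPT}.
\end{aligned}$$
Running the method with $\varepsilon/5$ gives the factor $1+\varepsilon$. For $\beta=1$, the distance bound follows from strong convexity and $\mathrm{OPT}\le\frac12\|u\|_2^2$. ∎

### A.5 Proof of Proposition 7

The 2-linkage problem asks for vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ in a directed graph with $n$ vertices. The reduction of Fortune et al. (1980) from 3-SAT has linear size. By the sparsification lemma (Impagliazzo et al., 2001), the exponential time hypothesis therefore excludes algorithms running in time $2^{o(n)}$. As Björklund et al. (2004) do for longest paths, we create a gap by linking copies of an instance.

Take $r$ copies. In each, add a route from $t_1$ to $s_2$ through $4n$ new *marked* vertices. Join $t_2$ to the vertex $s_1$ of the next copy. Then $p=5rn$.

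If the linkage exists, one path covers all marked vertices. Otherwise, a path can meet marked vertices only in the copies where it starts or ends, so it meets at most $8n$ of them.

Let $\gamma=p$, and let $w$ indicate the marked vertices. In the first case, $\psi(w)\le2p$ and $\psi^*(w)\ge2rn/p$. In the second, $\psi^*(w)\le8n/p$ and $\psi(w)\ge w^\top w/\psi^*(w)\ge rp/2$. Both gaps are at least $r/4$, and $\gamma=O(n)$ for constant $r$. This proves the first statement.

For $\gamma=1$, we have $\psi^*(\mathbf 1)=m/(m+1)$, where $m$ is the largest number of vertices on a path. With $r=4$, the two cases give $m\ge16n$ and $m\le12n$. The values of $\psi^*(\mathbf 1)$ differ by a factor of at least $1+1/(48n+3)$, which proves the second statement. ∎

### A.6 Proof of Proposition 8

The additional arc lets us encode a two-commodity problem, in the spirit of Even et al. (1976). We reduce from positive one-in-three SAT, which is NP-complete (Garey and Johnson, 1979). An instance has $m$ clauses of three variables each, and asks for an assignment making exactly one variable true in each clause.

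For each of the $3m$ occurrences $o$ of a variable, create vertices $\alpha_o,\beta_o,v_o,\bar v_o$. Order the occurrences of each variable cyclically, with $o^+$ following $o$. Add the arcs
$$(\alpha_o,v_o),\quad(\beta_o,v_o),\quad(\beta_o,\bar v_o),\quad(\alpha_{o^+},\bar v_o).$$

For each clause, create two triples of vertices. Add all arcs from its three vertices $v_o$ to the first triple, and from its three vertices $\bar v_o$ to the second. Call one vertex of the first triple and two of the second *returning*. The other three are sinks.

Finally, create vertices $y$ and $z$. Add arcs from all returning vertices to $y$, from $y$ to $z$, and from $z$ to every $\beta_o$. Deleting $(y,z)$ leaves a DAG.

Suppose that $3m$ paths cover all vertices. Each must start at a distinct $\alpha_o$ and end at a distinct sink. Each contains at most one returning vertex, because $y$ must follow it. So each contains exactly one, and has the form
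$$(\alpha,\ \cdot\ ,\ \text{returning},\ y,\ z,\ \beta,\ \cdot\ ,\ \text{sink}).$$
By counting, every vertex other than $y$ and $z$ is covered once.

The arcs created for one variable form an even cycle when directions are ignored, and the paths use one of its two perfect matchings. Thus either all its vertices $v_o$ follow an $\alpha$, in which case we set the variable to true, or none does. A vertex $v_o$ follows an $\alpha$ exactly when it precedes a returning vertex. Each clause therefore has exactly one true variable.

Conversely, a valid assignment selects these matchings, which extend to the clause triples. This gives $3m$ disjoint initial segments and $3m$ disjoint final segments, which can be paired through $(y,z)$.

Take $\gamma=24m$. Such a cover has weight $3m(\gamma+8)=(3m+1)\gamma$. Any cover with more paths is heavier, and none has fewer. Thus $\varphi(\mathbf 1)$ decides the instance.

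For the proximal problem, take $u$ very large on a set $S$ and zero outside $S\cup\{j\}$. The solution keeps $j$ when $u_j^2/2$ exceeds the integer $\varphi(\mathbf 1_{S\cup\{j\}})-\varphi(\mathbf 1_S)$, and drops $j$ when it is smaller. Bisection finds this increment, and $p$ increments sum to $\varphi(\mathbf 1)$. ∎

### A.7 Proof of Proposition 9

The first statement follows from Lemmas 1, 2 and 4 and Proposition 3. For the second, the flows on the DAG $D$ of Section A.4 give a formulation of the cone of short paths, and we apply Lemma 1 and (3).

For the third, we reduce from set cover. For every $\alpha>0$, this problem is NP-hard to approximate within $(1-\alpha)$ times the natural logarithm of the number of elements (Dinur and Steurer, 2014). The two-row gadget below is related to that of Slivkins (2010).

**One level.** Consider sets $S_1,\dots,S_m$ covering $\{1,\dots,n\}$. Level $i$ has vertices $a_i,b_i,e_i$ and $m$ disjoint arcs $(x_{ij},y_{ij})$, one for each set.

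Let $j_1<\dots<j_q$ index the sets that do not contain $i$. Write $x^h=x_{ij_h}$ and $y^h=y_{ij_h}$, and put $x^0=a_i$, $y^0=e_i$ and $y^{q+1}=b_i$. Add the arcs $(x^0,y^0)$ and $(y^0,y^1)$. For $1\le h\le q$, add
$$(x^{h-1},x^h),\quad(y^h,y^{h+1}),\quad(x^{h-1},y^{h+1}).$$

Suppose that the level contains disjoint paths $X$ from $a_i$ to $b_i$ and $Y$ from $x_{ij}$ to $y_{ij'}$. We claim that $j=j'$, and that $e_i$ is visited only if $i\in S_j$.

If $i\in S_j$, then $Y$ is a single arc and the claim holds. Otherwise $Y$ goes from $x^h$ to $y^{h'}$ with $1\le h\le h'$. The path $X$ has the form $(x^0,\dots,x^\mu,y^{\mu'},\dots,y^{q+1})$, with $\mu'\in\{\mu,\mu+2\}$. Disjointness forces $\mu<h\le h'<\mu'$. Hence $h=h'$, and neither path contains $y^0$.

Conversely, for every $j$ there are such paths with $Y=(x_{ij},y_{ij})$, and with $X$ visiting $e_i$ whenever $i\in S_j$.

**One block.** Add a last level consisting of one vertex $a_{n+1}$, and an exit vertex $z$. Add the arcs $(b_i,a_{i+1})$ for $i\le n$, the arcs $(y_{i+1,j},x_{ij})$ for $i<n$, and the arcs $(a_{n+1},x_{nj})$ and $(y_{1j},z)$, for all $j$. For each $j$, some path from $a_1$ to $z$ visits all $e_i$ with $i\in S_j$.

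Conversely, consider any path from $a_1$ to $z$, with deepest level $i^*$. Only one arc leads from each level to the next. In every level $i<i^*$, the path therefore has exactly two segments, $X$ and $Y$ as above. By the claim, all these levels share one index $j$. The visited vertices $e_i$ thus satisfy $i\in S_j$, with at most one exception, $i=i^*$.

**The graph.** Chain $N$ blocks by joining $z$ to the vertex $a_1$ of the next block. Order the vertices block by block. Within a block, list the levels $n+1,n,\dots,1$, each in topological order, and then $z$.

The only backward arcs are the $(b_i,a_{i+1})$, and at most two of them pass over any vertex. Given a set $T$, delete its median vertex and the heads of the backward arcs passing over it. Each remaining strong component lies on one side of the median. The graph and all its induced subgraphs are therefore $3$-separable.

**The reduction.** Suppose that the ratio $(1-\delta)\ln d$ is achievable. Fix an integer $K$ with
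$$(1-\delta)(1+\delta/2)(1+1/K)^2<1-\delta/4.$$
Take a set cover instance with a large number $n_0$ of elements and optimum $\tau$. Replace each element by $K$ copies, and build the graph with $N=\lceil n_0^{\delta/2}\rceil$ blocks. Let $w$ indicate all the vertices $e_i$, so that $d=NKn_0$, and set $\gamma=Kp$.

Every path has weight between $\gamma$ and $(1+1/K)\gamma$, and $\tau$ paths cover the support of $w$. The algorithm thus returns
$$r\le(1-\delta)(1+1/K)\,\tau\ln d$$
paths.

If $\tau\le n_0^{\delta/4}$, then $2r<N$, so some block contains no endpoint of these paths. Every path meeting this block crosses it from $a_1$ to $z$. We read off at most $r$ sets covering all but $r$ of the copies, hence all but $r/K$ of the original elements. Completing this cover uses at most $(1+1/K)r\le(1-\delta/4)\tau\ln n_0$ sets.

If $\tau>n_0^{\delta/4}$, the greedy algorithm leaves at most $\tau$ elements uncovered after $\lceil\tau\ln(n_0/\tau)\rceil$ steps. It therefore uses at most $\tau((1-\delta/4)\ln n_0+2)$ sets.

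Running both methods and keeping the better cover gives the ratio $(1-\delta/5)\ln n_0$ for large $n_0$, which implies P = NP. For the proximal problem, take $u$ to be a large multiple of $w$. Every solution within the stated ratio must then cover the whole support, and the same argument applies. ∎
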